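# Approximate Packing versus Approximate Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal S$ be a family of subsets of an $n$-element set. An $\alpha$-approximation for finding a cheapest member of $\mathcal S$ gives an $\alpha$-approximation for packing members of $\mathcal S$ fractionally. Jain, Mahdian and Salavatipour claimed the converse in their work on Steiner trees. Călinescu, Chekuri and Vondrák found the proof incomplete and raised the question for general families.

We show that the general converse is false, and we determine what holds in its place. For $4/n\le\epsilon\le 1/2$, a $(1+\epsilon)$-approximation for fractional packing gives a randomized polynomial time $(1+O(\epsilon n/\log n))$-approximation for minimization. For families given by a membership oracle, this cannot be improved to $1+o(\epsilon n/\log n)$.

The converse also fails without oracles. For every fixed $0<\delta<1/2$ there is an explicit class of polymatroids in which bases can be packed within a factor $1+n^{-\delta}$ of the optimum. Unless $NP=RP$, the minimum base in this class cannot be approximated within a factor less than $\lfloor n^{1-2\delta}\rfloor$. The special case of Steiner trees remains open.

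## 1 Introduction

Let $N$ be a ground set of $n\ge2$ elements, and let $\mathcal S$ be a nonempty family of nonempty subsets of $N$, called *feasible* sets. In the *minimization problem* we are given positive costs $c_i$ and seek a feasible set of least cost. We write $\mathrm{OPT}$ for that cost. In the *fractional packing problem* we are given capacities $u_i\ge0$ and seek weights attaining

$$\nu(u)=\max\Big\{\sum_{S\in\mathcal S}y_S \;:\; \sum_{S\ni i}y_S\le u_i\ \ \forall i\in N,\quad y\ge0\Big\}.$$

In the *integer packing problem* the capacities and the weights are integers. All our ratios are at least 1. An $\alpha$-approximation for packing must accept every capacity vector, and must list feasible sets and weights that achieve at least $1/\alpha$ times the optimum.

Minimization is the separation problem for the dual of the packing program. The two problems are therefore equivalent when solved exactly [9]. Carr and Vempala [6] showed that an $\alpha$-approximation for minimization gives an $\alpha$-approximation for fractional packing. Jain, Mahdian and Salavatipour [12] claimed the reverse implication in their paper on Steiner trees.

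Călinescu, Chekuri and Vondrák [5, Section 5] stated the question for general families and reported that the proof in [12] appears incomplete. They also explained what is at stake. The reverse implication would turn any hardness result for a minimization problem into the same hardness result for fractional and integer packing. For example, the threshold for Domatic Partition [8] would follow directly from the threshold for Dominating Set [7].

We settle the general question by finding the optimal relation between the two ratios, up to constant factors.

**Theorem 1.1**

*(a) Let $0<\epsilon\le1$ and $\tau\ge1$. Given a $(1+\epsilon)$-approximation for fractional packing in $\mathcal S$, a randomized algorithm finds, with probability at least $2/3$, a feasible set of cost at most*
$$(1+\epsilon)\Big(1+\frac{\epsilon n}{\tau}\Big)\mathrm{OPT}.$$
*Its running time and its number of calls are $2^{O(\tau)}$ times a polynomial in $n$, $1/\epsilon$ and the encoding length of the costs.*

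*(b) Let $n$ be divisible by 8, let $4/n\le\epsilon\le1/2$, and let $1\le\tau\le n/8$ be an integer. There is a class of families on $n$ elements, given by membership oracles, in which fractional packing has a deterministic polynomial time $(1+\epsilon)$-approximation. In this class, a randomized algorithm needs at least $2^{\tau-1}-1$ queries to achieve, with probability $1/2$, a ratio less than $1+\epsilon n/(8\tau)$ for minimization with unit costs.*

Polynomial time corresponds to $\tau=O(\log n)$, so the transition occurs at $\epsilon=\Theta(\log n/n)$. A packing algorithm with error $O(\log n/n)$ gives a randomized approximation scheme for minimization. In the oracle model, one with error $\omega(\log n/n)$ need not give any constant ratio.

Our second theorem removes the oracle and applies to the setting of [5]. A *polymatroid* is a monotone, integer-valued submodular function $f$ with $f(\emptyset)=0$, and a *base* is a set $S$ with $f(S)=f(N)$.

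**Theorem 1.2** *Fix $0<\delta<1$. Let $\beta=\beta(n)$ be an integer, computable in time polynomial in $n$, with $2\le\beta\le n^{1-\delta}$ for all large $n$. There is a class of polymatroids, each of which can be evaluated in polynomial time from a description of polynomial length, with the following properties.*

1. *Fractional and integer base packing, with arbitrary capacities, have deterministic polynomial time $(1+\beta n^{\delta-1})$-approximations.*
2. *Unless $NP=RP$, no randomized polynomial time algorithm approximates the minimum size of a base within a factor less than $\beta$.*
3. *$\ln f(N)\le(1+o(1))\beta+3\ln n$.*

When $\beta=\omega(\log n)$, the hardness factor is $(1-o(1))\ln f(N)$. This is asymptotically the largest possible, by Wolsey's analysis of the greedy algorithm [23]. Thus minimization can be as hard as it is for arbitrary polymatroids while packing is solvable almost exactly.

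Theorem 1.1 is proved in Section 2 and Theorem 1.2 in Section 3. Both concern the general principle. They do not decide whether the two thresholds happen to coincide for Steiner trees. Section 4 shows that a form of the equivalence can be recovered for set covers if the reduction may enlarge the instance.

It is folklore that the reverse implication holds when the packing algorithm also returns a dual solution certifying its ratio, because that solution supplies a cutting plane. Benedetto Proença et al. [3] construct simultaneous certificates for Maximum Cut and fractional cut covering. The difficulty in our setting is that no certificate is available.

The closest earlier work concerns convex optimization with inexact values. Kalai and Vempala [14] analyzed simulated annealing, and Applegate and Kannan [1] showed that random walks tolerate a perturbed density. Belloni et al. [2] obtained additive error $O(\epsilon n)$ from values with additive error $\epsilon$. For $\ln\nu$, such a guarantee corresponds to a ratio of $e^{O(\epsilon n)}$. We use a walk of the same general kind, but obtain a ratio linear in $\epsilon n$ through a direct bound on a hitting time.

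Singer and Vondrák [21] and Risteski and Li [19] proved lower bounds for adversarially perturbed value oracles. Those bounds do not answer the present question. A packing algorithm returns feasible sets as well as a value, and it has no more access to the instance than the minimization algorithm has.

## 2 Proof of Theorem 1.1

Let $\mathcal A$ be the packing algorithm. By scaling, it accepts rational capacities. We treat it as deterministic.¹ For $x\in\mathbb R_{\ge0}^N$ write $|x|=\sum_i x_i$, and define

$$\phi(x)=\mathrm{OPT}\cdot\nu(x_1/c_1,\dots,x_n/c_n).$$

Here $x_i$ is the amount spent on capacity for element $i$. The function $\phi$ is monotone and positively homogeneous. It also satisfies $\phi(x+x')\ge\phi(x)+\phi(x')$, since packings can be added.

The sets of a packing have total weighted cost at most $|x|$, so $\phi(x)\le|x|$. Fix an optimal set, and let $x^*_i=c_i/\mathrm{OPT}$ on that set and $x^*_i=0$ elsewhere. Then $|x^*|=1$ and $\phi(x^*)=1$.

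We will run a random walk on a simplex with weights $\phi^T$. Suppose that $\phi$ is a factor $\beta$ below its maximum at the current point. Moving a small fraction $\theta$ of the way to the maximizer loses a factor of about $1+n\theta$ in volume, and gains about $1+T(\beta-1)\theta$ in weight. Hence the walk should escape from the region where $\beta$ exceeds $1+O(n/T)$. The errors of $\mathcal A$ change the weights by a factor of at most $e^{\epsilon T}$, and this affects only the running time.

**The walk:** Set

$$T=\lceil 7\tau/\epsilon\rceil,\qquad m=4(nT)^3,\qquad K=mT,\qquad B=mnT^2,\qquad \beta=1+5n/T.$$

The state space is $\Omega=\{x\in\mathbb Z_{\ge0}^N:|x|=B\}$. We view a state as a placement of $B$ tokens on $N$. Two distinct states are *neighbors* if they differ by moving one token.

Let $\psi(x)=\phi(x+K\mathbf 1)$ and $\pi(x)=\psi(x)^T$. Since $\mathbf 1\ge x^*$ and $Kn=B/T$, we have $K\le\psi(x)\le2B$.

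Let $\tilde\psi(x)$ be $\mathrm{OPT}$ times the value returned by $\mathcal A$ for the capacities $(x_i+K)/c_i$, and let $\tilde\pi=\tilde\psi^T$. Then

$$e^{-\epsilon T}\pi\le\tilde\pi\le\pi. \tag{1}$$

The walk starts at an arbitrary state. In each step it chooses $(i,j)\in N^2$ uniformly at random. If $i\ne j$ and $x_i>0$, it moves to $x'=x-e_i+e_j$ with probability $\frac12\min\{1,\tilde\pi(x')/\tilde\pi(x)\}$. Otherwise it stays at $x$. The unknown factor $\mathrm{OPT}$ cancels in this ratio. We run $\mathcal A$ at every state visited and output the cheapest set that it ever lists.

Call $x$ *good* if $\psi(x)\ge B/\beta$, and *bad* otherwise. At a good state, $\mathcal A$ returns a packing of value at least $B/((1+\epsilon)\beta\,\mathrm{OPT})$ and of total weighted cost at most $(1+1/T)B$. One of its sets therefore has cost at most

$$(1+\epsilon)(1+1/T)\beta\,\mathrm{OPT}\le(1+\epsilon)(1+7n/T)\,\mathrm{OPT}\le(1+\epsilon)(1+\epsilon n/\tau)\,\mathrm{OPT}.$$

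It remains to show that the walk reaches a good state quickly.

**The hitting time:** For $g:\Omega\to\mathbb R$, let

$$\|g\|^2=\sum_x\pi(x)g(x)^2,\qquad \mathcal E(g)=\sum_{(z,z')}\min\{\pi(z),\pi(z')\}\,(g(z)-g(z'))^2,$$

where the second sum is over ordered pairs of neighbors.

**Lemma 2.1** *If $g$ vanishes on all good states, then $\mathcal E(g)\ge\|g\|^2/(900m^2T^4)$.*

*Proof.* Let $\theta=m/B=1/(nT^2)$ and $\sigma=n\theta=1/T^2$. Round $(m-n)x^*$ up and pad it to obtain an integer vector $w\ge(m-n)x^*$ with $|w|=m$. Then $\phi(w)\ge m-n$. Fix a sequence $j_1,\dots,j_m$ in which each element $i$ occurs $w_i$ times.

From a state $x$ we build a random path, which is used only in the analysis. Choose a uniformly random sequence of $m$ distinct tokens, and move the $k$th of them to $j_k$. Let $x^{(k)}$ be the state after $k$ moves. We establish three properties of this path.

First, for every $k\le m$ and every state $z$,

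$$\sum_{x\in\Omega}\Pr[x^{(k)}=z]\le1+2\sigma. \tag{2}$$

To see this, consider deleting one random token from a placement of $b$ tokens. The probability of obtaining a given placement $z'$, summed over all starting placements, is $\sum_i(z'_i+1)/b=1+(n-1)/b$. The state $x^{(k)}$ arises from $k$ such deletions followed by the addition of a fixed vector. Since $\theta\le1/n$, the sum in (2) is at most $\exp(m(n-1)/(B-m))\le e^{\sigma}\le1+2\sigma$.

Second, we have $x_i\le x^{(k)}_i+m$ for every $i$, and so $x+K\mathbf 1\le(1+1/T)(x^{(k)}+K\mathbf 1)$. Monotonicity and homogeneity give

$$\pi(x)\le e\cdot\pi(x^{(k)})\qquad\text{for all }k\le m. \tag{3}$$

Third, a path from a bad state usually gains weight. Call the path *typical* if, for every $i$, at most $\theta(x_i+K)$ of the chosen tokens come from $i$. The expected number is $\theta x_i$, and $\theta K=m/(nT)$. By Hoeffding's inequality for sampling without replacement [11], the path fails to be typical with probability at most

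$$n\exp(-2m/(nT)^2)=ne^{-8nT}\le\sigma/5.$$

A typical path satisfies $x^{(m)}+K\mathbf 1\ge(1-\theta)(x+K\mathbf 1)+w$, and hence

$$\psi(x^{(m)})\ge(1-\theta)\psi(x)+m-n.$$

If $x$ is bad, then $(m-n)/\psi(x)\ge\theta\beta(1-n/m)\ge\theta(1+4n/T)$, where we used $m\ge\beta T$. So for a typical path from a bad state,

$$\pi(x^{(m)})\ge(1+4\sigma/T)^T\pi(x)\ge(1+4\sigma)\pi(x). \tag{4}$$

Define a measure $\mu$ on typical paths from bad states. The mass of a path starting at $x$ is $\pi(x)$ times its probability. Let $g_0$ and $g_m$ be the values of $g$ at the first and last states of a path. Since $g$ is supported on bad states,

$$\|g_0\|_{L^2(\mu)}^2\ge(1-\sigma/5)\|g\|^2.$$

By (2) and (4),

$$\|g_m\|_{L^2(\mu)}^2\le\frac{1+2\sigma}{1+4\sigma}\|g\|^2\le(1-2\sigma/5)\|g\|^2.$$

The triangle inequality now gives $\|g_0-g_m\|_{L^2(\mu)}\ge\sigma\|g\|/10$.

On the other hand, fix $k<m$ and neighbors $z,z'$. By (2) and (3), the paths with $x^{(k)}=z$ and $x^{(k+1)}=z'$ have total mass at most $3e\min\{\pi(z),\pi(z')\}$. Applying the Cauchy–Schwarz inequality along each path, we get

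$$\|g_0-g_m\|_{L^2(\mu)}^2\le m\sum_{k<m}\int\big(g(x^{(k)})-g(x^{(k+1)})\big)^2d\mu\le9m^2\mathcal E(g).$$

The two estimates together prove the lemma. ∎

Let $P$ be the transition matrix of the walk. It is reversible with respect to $\tilde\pi$. It is also positive semidefinite in $L^2(\tilde\pi)$, because the walk stays in place with probability at least $1/2$. If $g$ vanishes on good states, then (1) and Lemma 2.1 give

$$\langle g,(I-P)g\rangle_{\tilde\pi}=\frac1{4n^2}\sum_{(z,z')}\min\{\tilde\pi(z),\tilde\pi(z')\}(g(z)-g(z'))^2\ge\gamma\langle g,g\rangle_{\tilde\pi},$$

where $\gamma=e^{-\epsilon T}/(3600n^2m^2T^4)$.

The restriction $P_0$ of $P$ to the bad states therefore has norm at most $1-\gamma$. Starting from a bad state $x$, the probability of seeing only bad states for $\ell$ steps is

$$(P_0^\ell\mathbf 1)(x)\le(1-\gamma)^\ell\sqrt{\tilde\pi(\Omega)/\tilde\pi(x)}\le e^{-\gamma\ell}\sqrt{(B+1)^n(4B/K)^T}.$$

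The last step uses $K/2\le\tilde\psi\le2B$. This probability is below $1/10$ after $e^{\epsilon T}\mathrm{poly}(n,T)$ steps. Since $\epsilon T\le8\tau$, part (a) follows.

**Families with one cheap set:** Both of our lower bounds hide a single small feasible set among larger ones. The small set matters for packing only when all its elements have high capacity. In that case the capacities themselves indicate where to look for it.

**Lemma 2.2** *Let $s<t<L\le n$. Suppose that all $t$-element sets are feasible. Suppose also that either there is no smaller feasible set, or there is a feasible set $Z$ of size $s$ that is contained in every feasible set of size less than $t$.*

*Assume a polynomial time procedure which, given a set $H$ of size $L$, returns $Z$ if $Z$ exists and $Z\subseteq H$, and reports failure otherwise. Then fractional packing has a polynomial time approximation with ratio $1+(t-s)/(L-t)$, and integer packing has one with ratio $1+t/(L-t)$.*

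*Proof.* We may assume that packings use only $Z$ and $t$-element sets.

We first recall how to pack $t$-element sets. A packing of value $k$ exists if and only if there are loads $0\le v_i\le\min\{u_i,k\}$ with $\sum_iv_i=tk$. Necessity is clear. For sufficiency we use McNaughton's rule [16]. Lay intervals of lengths $v_i$ end to end on $[0,tk)$. For each $p\in[0,k)$, take the elements whose intervals contain $p,p+k,\dots,p+(t-1)k$. This produces at most $n$ distinct sets, and their weights are integers if $k$ and the $v_i$ are integers.

Since $\sum_i\min\{u_i,k\}=\min_A(|A|k+u(N\setminus A))$, the fractional optimum for $t$-element sets is

$$\nu_0(u)=\min_{|A|<t}\frac{u(N\setminus A)}{t-|A|}, \tag{5}$$

and the integer optimum is $\lfloor\nu_0(u)\rfloor$. Both are attained in polynomial time.

Now let $H$ consist of $L$ elements of largest capacity, and run the procedure on $H$.

Suppose it returns $Z$. We then solve the problem exactly, by maximizing the concave function $\lambda+\nu_0(u-\lambda\mathbf 1_Z)$ over $0\le\lambda\le\min_{i\in Z}u_i$. This is a linear program in $\lambda$, $k$ and $v$. For integer packing it suffices, by concavity, to try the floor and the ceiling of an optimal $\lambda$.

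Suppose it fails. We return an optimal packing of $t$-element sets. If $Z$ does not exist, this is optimal overall. Otherwise choose $a\in Z\setminus H$. Consider any packing of value $V$, and let $\lambda\le u_a$ be the weight that it gives to $Z$. Let $A$ attain the minimum in (5). Counting the capacity used outside $A$ gives

$$u(N\setminus A)\ge(t-|A|)V-(t-s)\lambda.$$

Every element of $H\setminus A$ has capacity at least $u_a$, so $u(N\setminus A)\ge(L-t)\lambda$. Together these inequalities give $V\le(1+\frac{t-s}{L-t})\nu_0(u)$.

The integer optimum is at most $\lfloor\nu_0(u)\rfloor+u_a$. The set $H$ contains $\lfloor L/t\rfloor\ge(L-t)/t$ disjoint $t$-element sets, each of which can be used $u_a$ times. Hence $u_a\le\frac t{L-t}\lfloor\nu_0(u)\rfloor$. ∎

**The lower bound:** To prove part (b), let $s=\tau$, $t=s+\lfloor\epsilon n/4\rfloor$ and $L=n/2$. Then $s<t\le n/4$. For a set $Z$ of size $s$, let

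$$\mathcal S_Z=\{S:|S|=t\}\ \cup\ \{S:Z\subseteq S,\ |S|\le n/2\}.$$

A set $H$ of size $L$ is feasible exactly when it contains $Z$. In that case $Z$ consists of those $i\in H$ for which $H-i$ is infeasible, because $L-1>t$. So Lemma 2.2 applies, and its fractional ratio is at most $1+4(t-s)/n\le1+\epsilon$.

We have $t/s\ge1+\epsilon n/(8\tau)$. A minimization algorithm with a smaller ratio must therefore output a superset of $Z$ of size less than $t$.

Suppose such an algorithm makes at most $Q$ queries. Fix its random bits and run it with the oracle for $\{S:|S|=t\}$. Among its queries and its output, at most $Q+1$ sets have size at most $n/2$. If none of these contains $Z$, the algorithm behaves identically on $\mathcal S_Z$ and fails. A uniformly random $Z$ lies in any one of them with probability at most $2^{-s}$. Hence $(Q+1)2^{-\tau}\ge1/2$, which proves part (b).

## 3 Hardness of finding a minimum base

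We now prove Theorem 1.2. The families $\mathcal S_Z$ rely on an oracle to conceal $Z$, and they are not closed under taking supersets. We remove both features by letting $Z$ encode the unique satisfying assignment of a circuit. The idea of concealing a codeword as a set of points that can be recovered by decoding appears in the fuzzy vault of Juels and Sudan [13].

The next lemma is a special case of the decoding of Parvaresh–Vardy codes [18], in the form given by Guruswami, Umans and Vadhan [10]. Appendix A contains a proof.

**Lemma 3.1** *Let $q$ be a power of 2, let $b,h,k$ be positive integers with $2\le h\le q$, and let $N=\mathbb F_q^{k+1}$. There is a map assigning to each $z\in\{0,1\}^b$ a set $Z_z\subseteq N$ of size $q$, with the following property. Given $H\subseteq N$ with $|H|<h^k$, one can list all $z$ such that $|Z_z\cap H|\ge khb$. Both the map and the list are computable in deterministic time polynomial in $|N|$ and $b$.*

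Fix an integer $k\ge5/\delta$. An instance is described by a Boolean circuit $C$ with $b$ inputs and at most one satisfying assignment. By adding inputs that are forced to be zero, we may assume that $b$ is a sufficiently large power of 2, that $b\ge2k$, and that $C$ has size $O(b)$. Set

$$q=b^k,\qquad h=b^{k-2},\qquad n=q^{k+1},\qquad r=khb=kq/b,$$
$$s=q,\qquad t=\beta q,\qquad L=h^k-1=q^{k-2}-1,\qquad d=q-r.$$

Since $q^5\le n^\delta$, we have $t\le q^{k-3}$ and $L-t\ge q^{k-2}/2$. Also $d\ge q/2$ and $d=(1-o(1))q$.

If $C$ has a satisfying assignment $z$, let $Z=Z_z$ and $j(S)=\max\{0,|S\cap Z|-r\}$. Otherwise let $j(S)=0$ for all $S$. With $\rho=1-1/d$, define

$$W(S)=\rho^{|S|-j(S)}\Big(1-\frac{j(S)}d\Big),\qquad D(S)=\max\{0,t-|S|\}^2\cdot W(S).$$

The function $W$ follows a construction of Nemhauser and Wolsey [17]. The quadratic factor makes every set of size $t$ a base, and it leaves room for rounding. Let $M=\lceil2d\rho^{-t}\rceil$ and

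$$f(S)=Mt^2-\lceil M\cdot D(S)\rceil.$$

**Lemma 3.2** *The function $f$ is a polymatroid. Its bases are the sets of size at least $t$ and, if $Z$ exists, the supersets of $Z$.*

*Proof.* Adding an element of $Z$ to $S$ decreases $W$ by $\rho^{|S|-j(S)}/d$, whether or not $j$ increases. Adding any other element decreases $W$ by $W(S)/d$. Both decrements are nonnegative, and both are non-increasing in $S$. Thus $W$ is non-increasing and supermodular.

It follows that $D$ is non-increasing. Moreover $D(\emptyset)=t^2$, and $D$ vanishes exactly on the sets named in the lemma. So only submodularity remains to be checked.

Take distinct $a,a'\notin S$. If $D(S)=0$, then $f$ is constant on the supersets of $S$. Otherwise $|S|<t$ and $j(S)<d$, so $W(S)\ge\rho^t/d$. Write $p_i=\max\{0,t-|S|-i\}^2$. Using first the supermodularity and then the monotonicity of $W$,

$$\begin{aligned}
&D(S)-D(S+a)-D(S+a')+D(S+a+a')\\
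&\qquad\ge(p_0-p_1)W(S)-(p_1-p_2)W(S+a+a')\\
&\qquad\ge(p_0-2p_1+p_2)W(S)\ \ge\ W(S)\ \ge\ 2/M.
\end{aligned}$$

After multiplication by $M$, rounding the four terms up reduces this expression by less than 2. Hence $\lceil MD\rceil$ is supermodular and $f$ is submodular. ∎

We can evaluate $f$ without knowing whether $C$ is satisfiable. If $|S|\ge t$, then $f(S)=Mt^2$. Otherwise $|S|<h^k$, so we apply Lemma 3.1 to $S$ and test each listed string in $C$. If one of them satisfies $C$, we know $Z$ and can compute $j(S)$. If none does, then $j(S)=0$. The remaining arithmetic involves rationals of polynomial length.

The same decoding step provides the procedure required by Lemma 2.2. Both packing problems therefore have ratio at most

$$1+\frac t{L-t}\le1+\frac{2\beta q^4}{n}\le1+\beta n^{\delta-1}.$$

The minimum size of a base is $q$ if $C$ is satisfiable, and $\beta q$ otherwise. Valiant and Vazirani [22] proved that distinguishing circuits with one satisfying assignment from circuits with none, in randomized polynomial time, implies $NP=RP$. This gives the second assertion.

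Finally, $f(N)=Mt^2$, so

$$\ln f(N)\le\frac t{d-1}+\ln(3d)+2\ln t\le(1+o(1))\beta+3\ln n.$$

This completes the proof of Theorem 1.2.

**Remark.** Our class is defined by a promise on $C$. If $P\ne UP$, one can instead use the verifier circuits of a fixed language in $UP\setminus P$, each described by its input string. That class is recognizable in polynomial time, and the hardness statement holds for it against deterministic algorithms.

## 4 Reductions that change the instance

The lower bounds above do not rule out reductions that build a new instance within a sufficiently rich class.

For example, identify $N$ with $\mathbb Z_n$ and let $\mathcal S'$ consist of all cyclic shifts of members of $\mathcal S$. With unit costs and unit capacities, the fractional packing number of $\mathcal S'$ is exactly $n/\mathrm{OPT}$. An $\alpha$-approximate packing then contains a shift of a feasible set of size at most $\alpha\,\mathrm{OPT}$. So, for unit costs, the equivalence holds in every class that is efficiently closed under this operation. Shifts play a similar role in reductions from clique to coloring [15].

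Expressing $\mathcal S'$ directly as a family of set covers takes a universe of exponential size. The following construction is smaller, at a slight cost in the ratio.

**Proposition 4.1** *Let $X_0,\dots,X_{n-1}$ be subsets of $\mathcal U$, let $s\le n$, and let $k>\alpha\ge1$ with $k$ an integer. In time $(n|\mathcal U|)^{O(k)}$ one can construct a set system with integer capacities such that the following holds. If $\mathcal U$ has a cover by $s$ of the sets $X_i$, then any $\alpha$-approximate fractional or integer packing of covers in the new system yields a cover of $\mathcal U$ of size at most $\alpha s/(1-\alpha/k)$.*

*Proof.* The new universe consists of all tuples $((g_1,a_1),\dots,(g_k,a_k))$ with $g_l\in\mathbb Z_n$ and $a_l\in\mathcal U$. There are two kinds of sets.

- For $i\in\mathbb Z_n$, the set $Y_i$ has capacity $s$. It contains a tuple if $a_l\in X_{i-g_l}$ for some $l$.
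- For $g\in\mathbb Z_n$, the *selector* $R_g$ has capacity 1. It contains a tuple if $g\notin\{g_1,\dots,g_k\}$.

Let $J$ index a cover of $\mathcal U$ of size $s$. For each $g$, the selector $R_g$ and the sets $Y_i$ with $i\in J+g$ cover the new universe. These $n$ covers respect the capacities. An $\alpha$-approximate packing therefore has value at least $n/\alpha$.

In such a packing, covers with more than $k$ selectors have total weight at most $n/k$. The other covers have weight at least $n/\alpha-n/k$, and the sets $Y_i$ have total capacity $ns$. Hence one of these covers uses sets $Y_i$, $i\in I$, with $|I|\le s/(1/\alpha-1/k)$.

Choose $g_1,\dots,g_k$ to include the indices of all selectors in this cover. Suppose that, for every $l$, the sets indexed by $I-g_l$ miss some $a_l\in\mathcal U$. Then the tuple $((g_l,a_l))_{l\le k}$ is uncovered, a contradiction. So some $I-g_l$ indexes a cover of $\mathcal U$. ∎

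We can try every $s$ and take $k$ to be a large constant. Hardness of Set Cover for all constant ratios then transfers to packing set covers, without the zero-knowledge methods of [8]. The size of the construction prevents it from recovering the $\ln n$ threshold.

## 5 Conclusions

Up to constant factors, Theorem 1.1 identifies how much a packing algorithm can contribute to minimization for a general family. Theorem 1.2 shows that, unless $NP=RP$, a general equivalence theorem cannot supply the hardness proofs envisaged in [5]. Such proofs must use the structure of the particular problem.

Three questions remain. Do minimum Steiner tree and fractional Steiner tree packing have the same approximation threshold? Can the reduction in Theorem 1.1(a) be made deterministic? Does the separation in Theorem 1.2 follow from $P\ne NP$ alone, for a class recognizable in polynomial time?

---

¹ If $\mathcal A$ is randomized, take the best of polynomially many runs, so that its failure probability is below $1/(10|\Omega|)$, and store the answer for each state queried. The analysis then applies to a fixed table of answers, all of which are correct with probability at least $9/10$.

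## References

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *Proc. of ACM STOC*, 1991.

[2] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *Proc. of COLT*, 2015.

[3] N. Benedetto Proença, M. K. de Carli Silva, C. M. Sato and L. Tunçel. A primal-dual extension of the Goemans–Williamson algorithm for the weighted fractional cut-covering problem. arXiv:2311.15346.

[4] E. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.*, 24, 1970.

[5] G. Călinescu, C. Chekuri and J. Vondrák. Disjoint bases in a polymatroid. Manuscript, May 2008.

[6] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20, 2002.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 45, 1998.

[8] U. Feige, M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM J. on Computing*, 32, 2002.

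[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 56, 2009.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[12] K. Jain, M. Mahdian and M. Salavatipour. Packing Steiner trees. *Proc. of ACM-SIAM SODA*, 2003.

[13] A. Juels and M. Sudan. A fuzzy vault scheme. *Designs, Codes and Cryptography*, 38, 2006.

[14] A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. of Operations Research*, 31, 2006.

[15] S. Khanna, N. Linial and S. Safra. On the hardness of approximating the chromatic number. *Combinatorica*, 20, 2000.

[16] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6, 1959.

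[17] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. of Operations Research*, 3, 1978.

[18] F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *Proc. of IEEE FOCS*, 2005.

[19] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *Proc. of NIPS*, 2016.

[20] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54, 1990.

[21] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *Proc. of NIPS*, 2015.

[22] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[23] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.

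## A Recovering a hidden set

We prove Lemma 3.1 by the argument of [18, 10]. We use two facts about finite fields of characteristic 2. An irreducible polynomial of a given degree can be found in deterministic polynomial time [20], and so can all roots of a given univariate polynomial [4].

Fix an irreducible $E\in\mathbb F_q[Y]$ of degree $b$. Regard $z\in\{0,1\}^b$ as a polynomial of degree less than $b$ with coefficients in $\{0,1\}$. For $0\le i<k$, let $z_i=z^{h^i}\bmod E$. Define

$$Z_z=\{(y,z_0(y),\dots,z_{k-1}(y)):y\in\mathbb F_q\}.$$

This set has $q$ elements.

Let $|H|<h^k$. By solving a linear system, find a nonzero polynomial $Q$ in $k$ variables, of degree less than $h$ in each, that vanishes on the last $k$ coordinates of every point of $H$. Such a polynomial exists because there are $h^k$ coefficients and fewer constraints.

Suppose that $|Z_z\cap H|\ge khb$. The polynomial $Q(z_0(Y),\dots,z_{k-1}(Y))$ has degree less than $khb$ and at least $khb$ roots, so it is zero. Reducing modulo $E$, we find that $z$ is a root, in the field $\mathbb F_q[Y]/(E)$, of

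$$Q^*(X)=Q(X,X^h,\dots,X^{h^{k-1}}).$$

Distinct monomials of $Q$ give distinct powers of $X$. Hence $Q^*$ is nonzero, and its degree is less than $h^k\le|N|$. We compute its roots and keep those that have coefficients in $\{0,1\}$ and satisfy $|Z_z\cap H|\ge khb$. ∎
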